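# Extension of Weakly Continuous Lipschitz Mappings from Feasible Sets in Hilbert Spaces: A Threshold at Dimension ℵ₁

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inertial extragradient methods evaluate a mapping outside the closed convex set on which it is given. We ask whether a sequentially weakly continuous Lipschitz mapping from such a set into the ambient real Hilbert space extends to the whole space without losing weak continuity. We prove that this is always possible if and only if the Hilbert dimension is at most $\aleph_1$. The extension can then be chosen norm continuous as well. In dimension at least $\aleph_2$, some weakly continuous nonexpansive self-mapping of the unit ball has no weakly continuous extension to any larger concentric ball. For $\ell_2(\mathbb R)$, the extension property is therefore equivalent to the continuum hypothesis. Every infinite-dimensional Hilbert space also carries a weakly continuous nonexpansive mapping, defined on a bounded closed convex set, none of whose weakly continuous extensions is uniformly continuous.

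## 1. Introduction

Throughout, $\Pi$ is a real Hilbert space, $B$ is its closed unit ball, and $\Xi\subset\Pi$ is nonempty, closed and convex. The cardinality of an orthonormal basis is denoted by $\dim\Pi$. A mapping $T$ is called *weakly continuous* if $x_k\rightharpoonup x$ implies $Tx_k\rightharpoonup Tx$.

Two instances of the equilibrium problem motivate this paper. (i) The *variational inequality* for $F:\Xi\to\Pi$ asks for $x^*\in\Xi$ with $\langle Fx^*,y-x^*\rangle\ge0$ for all $y\in\Xi$. (ii) The *fixed point problem* asks for $x^*=Tx^*$, where $T:\Xi\to\Pi$ is a $\kappa$-strict pseudocontraction [2]. This means that $0\le\kappa<1$ and

$$\|Tx-Ty\|^2\le\|x-y\|^2+\kappa\|(x-Tx)-(y-Ty)\|^2,\qquad x,y\in\Xi .$$

Khunpanuk, Pakkaranang and Panyanak [1, Corollaries 12–19] treat both problems, with $F=I-T$ in the second, by iterations that begin with

$$v_k=x_k+\zeta_k(x_k-x_{k-1}),\qquad y_k=P_\Xi(v_k-\lambda_kFv_k).\tag{1}$$

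Their mappings are defined, Lipschitz and weakly continuous on $\Xi$, and the Hilbert space is arbitrary. However, $v_k$ can leave $\Xi$. For $\Xi=B$, the points $x+\zeta(x-x')$ with $x,x'\in B$ fill the ball $(1+2\zeta)B$. So the mapping must be extended before (1) makes sense.

The Lipschitz property alone is preserved by the Kirszbraun–Valentine theorem [3, 4], and for convex $\Xi$ the composition $F\circ P_\Xi$ suffices. This composition can destroy weak continuity, since $P_B(e_1+e_k)\rightharpoonup e_1/\sqrt2$ for an orthonormal sequence $(e_k)$. Constructive and group-invariant versions of Kirszbraun's theorem appear in [5, 6], but they do not concern weak continuity.

The closest earlier results are the following. Matoušková [7] proved that bounded, weakly continuous, Lipschitz *real* functions extend from weakly closed subsets of reflexive spaces with these properties preserved. Applying this to each coordinate of a mapping gives no control of the sum of squares. Benyamini [8] studied retractions onto dual balls that are both weak* continuous and uniformly norm continuous. Avilés and Marciszewski [9] proved that, for nonseparable $\Pi$, there is no bounded linear extension operator from $C(B)$ to $C(tB)$ for $t>1$, where the balls carry the weak topology. In particular, no weakly continuous retraction of $tB$ onto $B$ exists in that case.

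This leaves a question that does not seem to have been considered: *when does a weakly continuous Lipschitz mapping $\Xi\to\Pi$ have a weakly continuous extension to $\Pi$?* The contributions of this paper are as follows.

(i) If $\dim\Pi\le\aleph_1$, such an extension always exists, and it can be chosen norm continuous with linear growth (Theorem 6). This covers dimension $\aleph_1$, where a retraction may not exist.

(ii) If $\dim\Pi\ge\aleph_2$, it may fail to exist, even for a nonexpansive self-mapping of $B$ (Theorem 9).

(iii) If $\dim\Pi$ is infinite, then for a suitable bounded $\Xi$ and a suitable nonexpansive mapping, no such extension is uniformly continuous (Theorem 10).

(iv) The same thresholds hold for the two classes of mappings used in [1] (Corollaries 11 and 12).

Section 2 collects the tools, and Section 3 proves the three theorems. Section 4 applies them to the two problems above. Section 5 gives two illustrations.

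## 2. Preliminaries

We write $r_+=\max\{r,0\}$. For finite sequences, $|\sigma|$ is the length of $\sigma$, and $\tau\preceq\sigma$ means that $\tau$ is an initial segment of $\sigma$. For tuples of sequences, $\preceq$ is understood componentwise.

**Lemma 1** (see [10]). *Every bounded sequence in $\Pi$ has a weakly convergent subsequence. A sequence converges weakly if and only if it is bounded and converges in each coordinate of an orthonormal basis. If $x_n\rightharpoonup x$ and $\limsup\|x_n\|\le\|x\|$, then $x_n\to x$.*

Hence a weakly continuous mapping on a bounded closed convex set is bounded. Also, a mapping that is bounded on bounded sets is weakly continuous as soon as each of its coordinates is.

**Lemma 2** (Hilbert's inequality, see [11]). *For $(\delta_q)_{q\ge0}\in\ell_2$,*
$$\sum_{p\ge0}\Big(\sum_{q\ge0}\frac{\delta_q}{p+q+1}\Big)^2\le\pi^2\sum_{q\ge0}\delta_q^2 .$$

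The next lemma is a selection result in the spirit of Michael [12]. We prove it directly.

**Lemma 3.** *Let $E$ be a separable Hilbert space, $Q$ an orthogonal projection in $E$, and $C\subset E$ a closed convex set containing $0$. There is a retraction $R:E\to C$ that is weakly continuous and norm continuous and satisfies $\|QRx\|\le\|Qx\|$.*

*Proof.* By separability, $C=\bigcap_{j\ge1}\{x:\langle a_j,x\rangle\le b_j\}$. The function
$$\delta(x)=\sum_j2^{-j}\min\{1,(\langle a_j,x\rangle-b_j)_+\}$$
is weakly continuous and vanishes exactly on $C$. Take an orthonormal basis $(e_k)$ of eigenvectors of $Q$, and define a compact injective operator by $Ke_k=2^{-k}e_k$. Put
$$Jx=(K+\delta(x)I)^{-1}Kx,\qquad q_x(c)=\|K(c-x)\|^2+\delta(x)\|c\|^2,$$
$$\Phi(x)=\{c\in C:\|c\|\le\|Jx\|,\ \|Qc\|\le\|QJx\|\}.$$
Let $Rx$ be the unique minimizer of the strictly convex function $q_x$ on the nonempty bounded closed convex set $\Phi(x)$. Then $Rx=x$ on $C$. Moreover, $\|Rx\|\le\|x\|$ and $\|QRx\|\le\|Qx\|$.

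Let $x_n\rightharpoonup x$. Then $Kx_n\to Kx$ and $Jx_n\rightharpoonup Jx$. By weak lower semicontinuity of the norm, for each $0<\lambda<1$ we have $\lambda Rx\in\Phi(x_n)$ for all large $n$. Letting $\lambda\to1$ gives
$$\limsup_n q_{x_n}(Rx_n)\le q_x(Rx).\tag{2}$$

If $x\in C$, the right side is zero. Hence $K(Rx_n-x_n)\to0$, and so $Rx_n\rightharpoonup x$. If in addition $x_n\to x$, then $\|Rx_n\|\le\|x_n\|$ and Lemma 1 give $Rx_n\to x$.

If $x\notin C$, then $\delta(x)>0$ and $Jx_n\to Jx$ in norm. Every weak cluster point $c$ of $(Rx_n)$ therefore lies in $\Phi(x)$, and $q_x(c)\le q_x(Rx)$ by (2). Thus $Rx_n\rightharpoonup Rx$. The first term of $q_{x_n}(Rx_n)$ now converges, so (2) yields $\limsup\|Rx_n\|\le\|Rx\|$. Hence $Rx_n\to Rx$. □

The last lemma adapts Kuratowski's free set argument [13]. Related combinatorics of finite sets is used in [9].

**Lemma 4.** *Let $\Lambda_i$ have cardinality $\aleph_i$ for $0\le i\le r$, and let $M\ge1$. Let $\mathcal W$ be the set of tuples $b=(b_0,\dots,b_r)$, where $b_i$ is a sequence in $\Lambda_i$ with $0\le|b_i|\le M$. Write $b^{i,\gamma}$ for the result of appending $\gamma\in\Lambda_i$ to $b_i$.*

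*For each $a\in\mathcal W$, let $g_a:\mathcal W\to\mathbb R$ satisfy $g_a(b^{i,\gamma_n})\to g_a(b)$ whenever $|b_i|<M$ and the $\gamma_n$ are distinct. Then, for every $\eta>0$, there is $c\in\mathcal W$ with all $|c_i|=M$ such that*
$$|g_a(c)-g_a(a)|\le\eta\qquad\text{for all }a\preceq c .$$

*Proof.* We construct $c_r,c_{r-1},\dots,c_0$ in this order, one term at a time. Suppose that $\sigma$ is the part of $c_i$ constructed so far. Consider all pairs $(a,b)$ with $a_i\preceq b_i=\sigma$ and with $a_j,b_j\preceq c_j$ for $j>i$. There are finitely many such pairs if $i=0$, and at most $\aleph_{i-1}$ otherwise. For each pair, the inequality
$$|g_a(b^{i,\gamma})-g_a(b)|\le\frac{\eta}{(r+1)M}$$
fails for only finitely many $\gamma$. Hence some $\gamma\in\Lambda_i$ satisfies all these inequalities, and we append it to $\sigma$.

Any $a\preceq c$ can be completed to $c$ by appending at most $(r+1)M$ terms. The displayed inequality applies at each step. □

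## 3. Main Results

We begin with the positive result. Fix an orthonormal basis $(e_\gamma)_{\gamma\in\Lambda}$ of $\Pi$, and let $P_A$ be the projection onto the coordinates in $A\subset\Lambda$. The following lemma uses the closing-off method that goes back to Amir and Lindenstrauss [14].

**Lemma 5.** *Let $0\in\Xi$, and let $T:\Xi\to\Pi$ be weakly continuous with $T0=0$. Call a countable set $A\subset\Lambda$ **reducing** if $P_A\Xi\subset\Xi$ and $TP_A=P_AT$ on $\Xi$. Then the empty set is reducing, the union of an increasing sequence of reducing sets is reducing, and every countable set lies in a reducing set.*

*Proof.* The first assertion is clear. The second follows because $P_{A_n}x\to P_{\bigcup A_n}x$.

For the third, start with a countable set $A_1$. Given $A_n$, choose a countable set $D_n\subset\Xi$ whose image under
$$x\mapsto(P_{A_n}x,\ P_{A_n}Tx,\ \|x\|)$$
is dense in the image of $\Xi$. This is possible because the target space is separable. Let $A_{n+1}$ be the union of $A_n$ and the supports of all $x$ and $Tx$ with $x\in D_n$. Put $A=\bigcup_nA_n$.

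Given $x\in\Xi$, choose $x_n\in D_n$ whose image is within $1/n$ of the image of $x$. The sequence $(x_n)$ is bounded and converges coordinatewise to $P_Ax$. Hence $x_n\rightharpoonup P_Ax\in\Xi$ and $Tx_n\rightharpoonup TP_Ax$. Since $Tx_n$ converges coordinatewise to $P_ATx$, the set $A$ is reducing. □

**Theorem 6.** *Let $\dim\Pi\le\aleph_1$, let $T:\Xi\to\Pi$ be weakly continuous and $L$-Lipschitz, and let $x_0\in\Xi$. Then $T$ has an extension $S:\Pi\to\Pi$ that is weakly continuous and norm continuous and satisfies*
$$\|Sx-Tx_0\|\le L\|x-x_0\|,\qquad x\in\Pi .$$

*Proof.* After translating and scaling, we may assume that $x_0=0$, $T0=0$ and $L=1$. By Lemma 5 and transfinite recursion, there is an increasing family $(A_\alpha)_{\alpha<\omega_1}$ of reducing sets with union $\Lambda$, such that $A_0=\emptyset$ and $A_\alpha=\bigcup_{\beta<\alpha}A_\beta$ at limit ordinals.

Write $P_\alpha=P_{A_\alpha}$ and $Q_\alpha=P_{\alpha+1}-P_\alpha$. The ranges of the $Q_\alpha$ form an orthogonal decomposition of $\Pi$. For $x\in\Xi$,
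$$\|Q_\alpha Tx\|=\|TP_{\alpha+1}x-TP_\alpha x\|\le\|Q_\alpha x\|.\tag{3}$$

Apply Lemma 3 to the separable space $E=P_{\alpha+1}\Pi$, the set $C=\Xi\cap E$ and the projection $Q_\alpha$. Call the resulting retraction $R_\alpha$, and put
$$S_\alpha x=Q_\alpha TR_\alpha P_{\alpha+1}x,\qquad x\in\Pi .$$
Each $S_\alpha$ is weakly continuous and norm continuous. By (3) and Lemma 3,
$$\|S_\alpha x\|\le\|Q_\alpha x\|.\tag{4}$$
So the orthogonal sum $Sx=\sum_\alpha S_\alpha x$ converges, and $\|Sx\|\le\|x\|$. For $x\in\Xi$ we have $S_\alpha x=Q_\alpha TP_{\alpha+1}x=Q_\alpha Tx$, so $S$ extends $T$.

Weak continuity follows from Lemma 1. If $x_n\to x$, then (4) shows that the tails of the sums $\sum_\alpha S_\alpha x_n$ are small uniformly in $n$. Hence $Sx_n\to Sx$. □

We now turn to dimension $\aleph_2$. Let $\Lambda_0,\Lambda_1,\Lambda_2$ be disjoint sets with $|\Lambda_i|=\aleph_i$, and let $N$ be a positive multiple of $6$. Let $\mathcal T_i$ be the set of nonempty sequences in $\Lambda_i$ of length at most $N$. Its elements are called *nodes*. Put $E_N=\ell_2(\mathcal T_0\cup\mathcal T_1\cup\mathcal T_2)$.

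For a triple $a=(a_0,a_1,a_2)$ of such sequences, now allowed to be empty, let $[a]$ be the set of all nodes that are initial segments of some $a_i$. Put
$$|a|=|a_0|+|a_1|+|a_2|,\qquad d_a=N-|a|,\qquad x_a=N^{-1/2}\mathbf 1_{[a]} .$$
Thus $\|x_a\|^2=|a|/N$. Let $\mathcal A_N$ be the set of triples with nonempty components and $d_a\ge1$.

For $x\in E_N$, a node $\tau$ and $a\in\mathcal A_N$, define
$$s_\tau=\min\{\sqrt N|x_\tau|,1\},\qquad w_\tau=s_\tau^2,\qquad \Delta_a=\sum_{\tau\in[a]}(1-w_\tau),$$
$$f_a(x)=\frac{s_{a_0}s_{a_1}s_{a_2}}{N\sqrt{d_a}}\,\phi\Big(\frac{\Delta_a}{d_a}\Big),\qquad\text{where }\phi(t)=\min\{1,(2-t)_+\}.$$
Each $f_a$ is a Lipschitz function of finitely many coordinates, and
$$f_a(0)=0,\qquad f_a(x_a)=\frac1{N\sqrt{d_a}}.\tag{5}$$

**Lemma 7.** *The formula $T_Nx=(f_a(x))_{a\in\mathcal A_N}$ defines a weakly continuous $250$-Lipschitz mapping from the unit ball of $E_N$ into $\ell_2(\mathcal A_N)$.*

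*Proof.* Fix $x$ with $\|x\|\le1$. For a set $V$ of nodes, write $w(V)=\sum_{\tau\in V}w_\tau$. The total weight of all nodes is at most $N$. Call $a\in\mathcal A_N$ *active* if $\Delta_a\le2d_a$, and *critical* if $d_a\le\Delta_a\le2d_a$. For active $a$,
$$w([a]^c)\le N-(|a|-\Delta_a)\le3d_a.\tag{6}$$

For an integer $d\ge1$, let $V_i(d)$ be the set of $i$-th components of the active triples with $d_a\le d$. We claim that
$$w(V_i(d))\le9d.\tag{7}$$
Fix one such triple $b$, if there is any. For every other such triple $a$,
$$\#([b]\setminus[a])\le w([a]^c)+\Delta_b\le5d .$$
So $a_i$ either lies outside $[b]$ or is one of the last $5d+1$ initial segments of $b_i$. Applying (6) to $b$ proves (7).

Group the triples according to $2^{k-1}<d_a\le2^k$, with $k\ge0$. For each node $\sigma\in\mathcal T_i$, (7) gives
$$\sum_{a\text{ active},\ a_i=\sigma}\frac{\prod_{j\ne i}w_{a_j}}{d_a}\le\sum_{k\ge0,\ 2^{k-1}<N}\frac{(9\cdot2^k)^2}{2^{k-1}}\le648N.\tag{8}$$

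Next we show that
$$\sum_{a\text{ critical}}\frac{w_{a_0}w_{a_1}w_{a_2}}{d_a^3}\le8748.\tag{9}$$
Choose a critical triple $b$ for which $d=d_b$ is least. By (7), the triples with $d_a\le2d$ contribute at most $18^3=5832$.

Now let $a$ be critical with $2^{k-1}d<d_a\le2^kd$, where $k\ge2$. Then $\Delta_a\ge d_a>2d\ge\Delta_b$, so $[a]\not\subset[b]$. Hence some component $a_i$ lies outside $[b]$. By (6) and (7), these triples contribute at most
$$\frac{3\cdot3d\,(9\cdot2^kd)^2}{(2^{k-1}d)^3}=5832\cdot2^{-k}.$$
Summing over $k\ge2$ proves (9).

Consider a segment $x+th$, $0\le t\le1$, in the unit ball, and a finite subfamily of $\mathcal A_N$. Let a dot denote differentiation in $t$. For almost every $t$, we have $|\dot s_\tau|\le\sqrt N|h_\tau|$ at the nodes involved. The Cauchy–Schwarz inequality then gives $|\dot\Delta_a|\le2N\|h\|$. Therefore
$$|\dot f_a|\le\mathbf 1_{\{a\text{ active}\}}\sum_{i=0}^2\frac{|h_{a_i}|\prod_{j\ne i}s_{a_j}}{\sqrt{Nd_a}}+\mathbf 1_{\{a\text{ critical}\}}\frac{2\|h\|\,s_{a_0}s_{a_1}s_{a_2}}{d_a^{3/2}},$$
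where the right side is evaluated at $x+th$. By (8) and (9), the $\ell_2$ norm of $(\dot f_a)$ is at most
$$\big(\sqrt{3\cdot648}+2\sqrt{8748}\big)\|h\|\le250\|h\| .$$
Integrate in $t$ and take the supremum over finite subfamilies. Since $T_N0=0$, this shows that $T_N$ takes values in $\ell_2(\mathcal A_N)$ and is $250$-Lipschitz. Lemma 1 gives weak continuity. □

**Lemma 8.** *Let $0<\varepsilon\le1/10$. Every weakly continuous $\ell_2(\mathcal A_N)$-valued extension $S$ of $T_N$ to the ball of radius $1+\varepsilon$ in $E_N$ satisfies*
$$\sup_x\|Sx\|\ge\frac\varepsilon3\sqrt{\log(N/6)} .$$

*Proof.* Put $m=\lfloor\varepsilon N/2\rfloor$ and $M=N/3+m$. Since $3M/N\le(1+\varepsilon)^2$, the point $x_b$ lies in the domain of $S$ whenever all $|b_i|\le M$.

For $a\in\mathcal A_N$, let $g_a(b)$ be the $a$-th coordinate of $Sx_b$. For other $a$, let $g_a=0$. If the $\gamma_n$ are distinct, then $x_{b^{i,\gamma_n}}\rightharpoonup x_b$. So Lemma 4 applies with $r=2$ and $\eta=N^{-3/2}/2$. Let $c$ be the resulting triple.

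For $a\in\mathcal A_N$ with $a\preceq c$, the point $x_a$ lies in the unit ball. Hence (5) gives
$$g_a(c)\ge\frac1{N\sqrt{d_a}}-\eta\ge\frac1{2N\sqrt{d_a}} .$$

Let $1\le d\le N/6$. The triples $a\preceq c$ with $d_a=d$ are obtained by deleting a total of $3m+d$ final terms from the components of $c$. Since $3m+d<M$, no component becomes empty. The number of these triples is therefore
$$\binom{3m+d+2}{2}\ge3(m+1)^2\ge\tfrac34\varepsilon^2N^2 .$$
It follows that
$$\|Sx_c\|^2\ge\frac{3\varepsilon^2}{16}\sum_{d=1}^{N/6}\frac1d\ge\frac{\varepsilon^2}9\log(N/6).\qquad\square$$

**Theorem 9.** *Let $\dim\Pi\ge\aleph_2$. There is a weakly continuous nonexpansive mapping $T:B\to B$ with $T0=0$ that has no weakly continuous extension $(1+\varepsilon)B\to\Pi$ for any $\varepsilon>0$.*

*Proof.* The spaces $E_N$ and $\ell_2(\mathcal A_N)$, for $N=6,12,\dots$, have dimension $\aleph_2$. We may therefore regard them as mutually orthogonal subspaces of $\Pi$. Put
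$$Tx=\frac1{250}\sum_NT_N(P_{E_N}x),\qquad x\in B .$$
By Lemma 7 and orthogonality, $T$ is nonexpansive. Since $T0=0$, it maps $B$ into $B$. It is weakly continuous by Lemma 1.

Suppose that $S$ is a weakly continuous extension to $(1+\varepsilon)B$. We may assume $\varepsilon\le1/10$. Restricting $250S$ to $E_N$ and projecting onto $\ell_2(\mathcal A_N)$ gives a weakly continuous extension of $T_N$. By Lemma 8,
$$\sup\|S\|\ge\frac{\varepsilon}{750}\sqrt{\log(N/6)}\qquad\text{for every }N .$$
This is impossible, because a weakly continuous mapping on a ball is bounded. □

Finally, we show that continuity in Theorem 6 cannot be improved to uniform continuity, even in $\ell_2$. The construction uses the contrast between the bounded Hilbert matrix and the logarithmic growth of triangular truncation, familiar from Kwapień and Pełczyński [15].

**Theorem 10.** *Let $\Pi$ be infinite-dimensional. There are a bounded closed convex set $\Xi\ni0$ and a weakly continuous nonexpansive mapping $T:\Xi\to\Pi$ with $T0=0$ that have the following property. For every $\varepsilon>0$ and every weakly continuous extension $S:\Xi+\varepsilon B\to\Pi$ of $T$, there are $p_n\in\Xi+\varepsilon B$ and $c_n\in\Xi$ with*
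$$\|p_n-c_n\|\to0,\qquad\liminf_n\|Sp_n-Sc_n\|\ge\tfrac1{19}.$$

*Proof.* Write $H_j=1+\frac12+\dots+\frac1j$. Fix $n\ge2$, and let $W$ be the set of nonempty words of length at most $n$ in the letters $\pm1$. Let $X_n$ be the Hilbert space of pairs $x=(z,\nu)\in\ell_2(W\times\mathbb N)\times\mathbb R^W$ with the norm
$$\|x\|^2=\frac{\|z\|_2^2}{n}+\frac{\|\nu\|_2^2}{nH_n^2}.$$
Let $C_n$ consist of the pairs with nonnegative coordinates such that
$$\sum_mz_{u,m}\le\nu_u,\qquad\sum_{|u|=k}\nu_u\le1\ \ (1\le k\le n),\qquad\nu_v\le\nu_u\ \text{ if }u\preceq v .$$
This set is closed and convex, contains $0$, and lies in the ball of radius $\sqrt2$.

Put $\chi(t)=(4t-3)_+$, $\psi(t)=\min\{1,(4t-2)_+\}$ and $\eta=1/(H_n\sqrt n)$. Define $U_n:C_n\to\ell_2(W\times\mathbb N)$ by
$$(U_nx)_{u,m}=\eta\,\chi(z_{u,m})\,G_u(\nu),\qquad G_u(\nu)=\sum_{v\succeq u,\ v\ne u}\frac{v_{|u|+1}\,\psi(\nu_v)}{|v|-|u|},$$
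where $v_j$ is the $j$-th letter of $v$. At most one word of each length has $\nu_v>1/2$, so $|G_u|\le H_n$.

*Step 1: $U_n$ is $19$-Lipschitz.* Let $x=(z,\nu)$ and $x'=(z',\nu')$ lie in $C_n$. Let $Z$ be the set of pairs $(u,m)$ for which both $z_{u,m}$ and $z'_{u,m}$ exceed $3/4$. Outside $Z$, one of the two factors $\chi$ vanishes. Hence
$$|(U_nx-U_nx')_{u,m}|\le4\eta H_n|z_{u,m}-z'_{u,m}|+\eta\,\mathbf 1_Z(u,m)\,|G_u(\nu)-G_u(\nu')| .$$

The set $Z$ contains at most one pair for each word length. Suppose that it is nonempty, and let $u^*$ be its longest word, of length $l$. Both $\nu$ and $\nu'$ exceed $3/4$ on the initial segments of $u^*$. Both are below $1/4$ on all other words of length at most $l$. Thus $\psi(\nu_v)=\psi(\nu'_v)$ for $|v|\le l$.

For $j>l$, put $\delta_j=\sum_{|v|=j}|\psi(\nu_v)-\psi(\nu'_v)|$. This sum has at most two nonzero terms, so $\sum_j\delta_j^2\le32\|\nu-\nu'\|_2^2$. By Lemma 2,
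$$\sum_{(u,m)\in Z}|G_u(\nu)-G_u(\nu')|^2\le\sum_{k=1}^l\Big(\sum_{j=l+1}^n\frac{\delta_j}{j-k}\Big)^2\le32\pi^2\|\nu-\nu'\|_2^2 .$$
Consequently $\|U_nx-U_nx'\|\le\sqrt{16+32\pi^2}\,\|x-x'\|\le19\|x-x'\|$.

*Step 2: extensions of $U_n$.* Let $V$ be a weakly continuous extension of $U_n$ to the set of points within distance $1/H_n$ of $C_n$. We choose letters $u_1,\dots,u_n$ and integers $m_1,\dots,m_n$ successively. Write $u^k=(u_1,\dots,u_k)$, let $e^k$ be the unit vector with index $(u^k,m_k)$, and put
$$p^k=(e^1+\dots+e^k,\ 0),\qquad c^k=(e^1+\dots+e^k,\ \mathbf 1_{\{u^1,\dots,u^k\}}).$$
For all choices, $c^k\in C_n$ and $\|p^k-c^k\|\le1/H_n$.

Start with $u_1=m_1=1$. Given $p^k$, choose $u_{k+1}$ so that $u_{k+1}\langle Vp^k,e^k\rangle\le0$. As $m_{k+1}\to\infty$, we have $p^{k+1}\rightharpoonup p^k$. So we can choose $m_{k+1}$ with
$$|\langle Vp^{k+1}-Vp^k,e^i\rangle|\le\eta/n\qquad\text{for all }i\le k .$$
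At the end, for every $k<n$,
$$u_{k+1}\langle Vp^n,e^k\rangle\le\eta,\qquad u_{k+1}\langle U_nc^n,e^k\rangle=\eta H_{n-k}.$$
Therefore
$$\|Vp^n-U_nc^n\|^2\ge\frac1{nH_n^2}\sum_{j=1}^{n-1}(H_j-1)^2,\tag{10}$$
and the right side tends to $1$ as $n\to\infty$.

*Step 3: a single mapping.* Regard the spaces $X_n$ and the target spaces of the $U_n$ as mutually orthogonal subspaces of $\Pi$. Put
$$\Xi=\Big\{x\in\bigoplus_nX_n:\ \|x\|\le2,\ P_{X_n}x\in C_n\text{ for all }n\Big\},\qquad Tx=\frac1{19}\sum_nU_n(P_{X_n}x).$$
Then $T$ is nonexpansive and $T0=0$. Each coordinate of $T$ depends continuously on finitely many coordinates of $x$, so $T$ is weakly continuous.

Given $S$ and $n$ with $1/H_n\le\varepsilon$, restrict $19S$ to $X_n$ and project onto the target space of $U_n$. Step 2 applies to this mapping, and (10) completes the proof. □

## 4. Consequences for Fixed Point Problems and Variational Inequalities

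In both corollaries, $\Xi$ ranges over all nonempty closed convex subsets of $\Pi$.

**Corollary 11.** *Fix $\kappa\in[0,1)$, and consider the weakly continuous $\kappa$-strict pseudocontractions $T:\Xi\to\Pi$ that have a fixed point.*

*(a) All of them have weakly continuous extensions to $\Pi$ if and only if $\dim\Pi\le\aleph_1$.*

*(b) All of them extend to weakly continuous strict pseudocontractions on $\Pi$ if and only if $\dim\Pi$ is finite.*

*Proof.* Expanding the norm shows that $T$ is a $\kappa$-strict pseudocontraction exactly when $T_\kappa=\kappa I+(1-\kappa)T$ is nonexpansive. In particular, strict pseudocontractions are Lipschitz, and nonexpansive mappings are $\kappa$-strict pseudocontractions. Part (a) follows from Theorems 6 and 9. Necessity in (b) follows from Theorem 10. In finite dimension, $(T_\kappa\circ P_\Xi-\kappa I)/(1-\kappa)$ is an extension of the required kind. □

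**Corollary 12.** *Consider the weakly continuous, Lipschitz, pseudomonotone operators $F:\Xi\to\Pi$ whose variational inequality has a solution.*

*(a) All of them have weakly continuous extensions to $\Pi$ if and only if $\dim\Pi\le\aleph_1$.*

*(b) All of them have weakly continuous Lipschitz extensions to $\Pi$ if and only if $\dim\Pi$ is finite.*

*The extensions are not required to be pseudomonotone. In both parts, the counterexamples can be taken strongly monotone.*

*Proof.* Sufficiency follows from Theorem 6 in (a), and from the formula $F\circ P_\Xi$ in (b). For necessity, take $F=I-T/2$ with $T$ from Theorem 9 or Theorem 10. This operator is weakly continuous, $3/2$-Lipschitz and $1/2$-strongly monotone, and $F0=0$. An extension $G$ of $F$ gives the extension $2(I-G)$ of $T$. □

**Remark 13.** The lower bound for the step sizes in [1, Lemma 7] rests, for variational inequalities, on the estimate $\|Fv_k-Fy_k\|\le L\|v_k-y_k\|$ with $y_k\in\Xi$. Theorem 10 shows that a weakly continuous extension may have to violate even this one-sided Lipschitz condition. We do not claim that the iterations of [1] diverge. Their formulas make sense with the Lipschitz extension $F\circ P_\Xi$. What fails is the replacement of "weakly continuous and Lipschitz on $\Xi$" by the same assumption on $\Pi$.

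## 5. Illustrations

**Example 14.** The space $\ell_2(\mathbb R)$ has dimension $2^{\aleph_0}$. By Theorems 6 and 9, the following statement is equivalent to the continuum hypothesis:

> Every weakly continuous nonexpansive self-mapping of the unit ball of $\ell_2(\mathbb R)$ has a weakly continuous extension to the ball of radius $2$.

The statement is therefore independent of ZFC, provided ZFC is consistent (see [16]).

**Example 15.** In a separable space, Lemma 3 extends every weakly continuous mapping on $\Xi$, with no Lipschitz assumption. In dimension $\aleph_1$, however, the Lipschitz assumption in Theorem 6 cannot be weakened to uniform continuity.

To see this, repeat the construction before Lemma 7 using only $\mathcal T_0$ and $\mathcal T_1$. For pairs $a$ with nonempty components and $|a|=N$, put
$$f_a=N^{-1/4}(1-2\Delta_a)_+ .$$
If $a\ne b$ and $\Delta_a,\Delta_b<1/2$, then $[a]\cup[b]$ has at least $N+1$ nodes and weight greater than $N$. This cannot happen on the unit ball. So at most one $f_a$ is nonzero at each point of the ball.

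The mapping $(f_a)_a$ is thus Lipschitz and weakly continuous, vanishes at $0$, and is bounded by $N^{-1/4}$. The orthogonal sum of these mappings over $N=2,4,8,\dots$ converges uniformly. It defines a uniformly continuous and weakly continuous mapping on $B$.

Suppose that it had a weakly continuous extension to $(1+\varepsilon)B$, with $0<\varepsilon<1$. Apply Lemma 4 with $r=1$, $M=\lfloor(1+\varepsilon)N/2\rfloor$ and $\eta=N^{-1/4}/2$. This gives a point where at least $\varepsilon N-1$ coordinates of the extension are at least $N^{-1/4}/2$. Letting $N\to\infty$ shows that the extension is unbounded, a contradiction.

## 6. Conclusion

Three thresholds govern the extension of weakly continuous mappings from arbitrary closed convex subsets of a real Hilbert space into that space. Lipschitz continuity and weak continuity can always be preserved together only in finite dimension. Weak continuity can always be preserved exactly up to dimension $\aleph_0$ for general mappings, and exactly up to dimension $\aleph_1$ for Lipschitz mappings. The last threshold is attained on the unit ball. Assumptions made on the feasible set and assumptions made on the whole space are therefore not interchangeable in the analysis of inertial methods.
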